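# Sharp Curvature Growth Conditions for Global Convergence of a Capped Nonlinear Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background/Objectives:** Abdullahi and Ahmad state that their Conjugate Gradient (CG) method IR1 gives $\liminf\|g_k\|=0$ when the objective is bounded below and has a Lipschitz gradient. We determine how fast the Lipschitz constant may grow at infinity when the level set is unbounded. **Methods:** For the formula as published, the statement is false in dimension three and higher. We therefore cap the coefficient at the Dai–Yuan value, which enforces the inequality on which their proof rests. We then replace Zoutendijk's series by an integral over the distance travelled. **Findings:** Let $f$ be bounded below, and let $L(r)$ be a Lipschitz constant of its gradient on the ball of radius $r$ about the starting point. With Wolfe steps, the capped method gives $\liminf\|g_k\|=0$ if $\int^\infty(rL(r))^{-1/2}dr=\infty$. In dimension at least three this condition on $L$ is also necessary, and no classical CG formula tolerates faster growth. For functions definable in an o-minimal structure, $\int^\infty(rL(r))^{-1/3}dr=\infty$ suffices. This allows quadratic growth, and no higher power is allowed in dimension at least three when the Armijo constant is below $1/2$. **Application:** The conclusion holds for every quartic polynomial that is bounded below, including unregularized least-squares matrix factorization and completion.

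**Keywords:** Conjugate Gradient, Generalized Smoothness, Global Convergence, Unbounded Level Set, Wolfe Line Search

## 1. Introduction

Conjugate Gradient (CG) methods store only a few vectors and use no second derivatives, so they are a common choice for large problems such as low-rank data fitting. Their convergence theory usually asks for one Lipschitz constant for the gradient on the whole initial level set. Factorized models typically have no such constant. Replacing the factors $(U,V)$ by $(tU,V/t)$ leaves the objective unchanged and makes the curvature grow like $t^2$. This paper asks how much growth of this kind a CG method can tolerate.

Throughout, $f:\mathbf R^n\to\mathbf R$ is continuously differentiable with gradient $g$, and the problem is

$$\min\{f(x):x\in\mathbf R^n\}.\tag{1}$$

Writing $f_k=f(x_k)$ and $g_k=g(x_k)$, a CG method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

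For fixed $0<\delta<\sigma<1$, the step $\alpha_k>0$ satisfies the Wolfe conditions

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{4}$$

The strong Wolfe conditions replace (4) by

$$|g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{5}$$

Let $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $\theta_k\in[0,\pi]$ be the angle between $g_k$ and $g_{k-1}$. Table 1 recalls the classical coefficients. A survey is given in [1].

**Table 1.** Classical CG coefficients

| No. | $\beta_k$ | Method | Reference |
|---|---|---|---|
| 1 | $g_k^Ty_{k-1}/d_{k-1}^Ty_{k-1}$ | Hestenes–Stiefel (HS) | [2] |
| 2 | $\lVert g_k\rVert^2/\lVert g_{k-1}\rVert^2$ | Fletcher–Reeves (FR) | [3] |
| 3 | $g_k^Ty_{k-1}/\lVert g_{k-1}\rVert^2$ | Polak–Ribière–Polyak (PRP) | [4] |
| 4 | $\lVert g_k\rVert^2/d_{k-1}^Ty_{k-1}$ | Dai–Yuan (DY) | [5] |

Dai and Yuan [5] proved $\liminf\|g_k\|=0$ for their method when $f$ is bounded below and $g$ is Lipschitz near the level set. Powell [6] showed that PRP can fail. Gilbert and Nocedal [7] proved convergence for the nonnegative part of PRP, assuming sufficient descent, a Lipschitz gradient and a bounded level set. Diao [8] recently showed that HS can fail by escaping to infinity, on a function that is bounded below and has a Lipschitz gradient.

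Wei, Yao and Liu [9] introduced the numerator $\|g_k\|^2(1-\cos\theta_k)$, and Yao, Wei and Huang [10] combined it with the HS denominator. Abdullahi and Ahmad [11] proposed, for $\mu>1$,

$$\beta_k^{New}=\frac{\|g_k\|^2(1-\cos\theta_k)}{\mu|g_k^Td_{k-1}|+d_{k-1}^Ty_{k-1}},\qquad
\beta_k^{IR1}=\begin{cases}\beta_k^{New},&1-\cos\theta_k<\mu,\\0,&\text{otherwise.}\end{cases}\tag{6}$$

The earlier DHS coefficient of Dai and Wen [12] is $\beta_k^{New}$ with $|\cos\theta_k|$ in place of $\cos\theta_k$.

Theorem 4 of [11] asserts $\liminf\|g_k\|=0$ for IR1 with strong Wolfe steps, under the same hypotheses on $f$ as in [5]. Its proof uses the inequality $\beta_k\le g_k^Td_k/g_{k-1}^Td_{k-1}$, which is equivalent to $\beta_k\le\beta_k^{DY}$. The derivation of this inequality takes $g_k^Tg_{k-1}$ to be positive, and (6) does not ensure that. Proposition 10 below shows that the theorem itself fails for $n\ge3$. We therefore study the capped coefficient

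$$\beta_k^{C}=\min\{\beta_k^{IR1},\beta_k^{DY}\},\tag{7}$$

which equals IR1 at every step where the inequality used in [11] is true.

Weaker smoothness assumptions have been studied mainly for gradient methods. The Hessian may grow with the gradient in [13, 14], and Josz [15] treats definable functions with locally Lipschitz gradients. Li, Ni and Zhang [16] dispense with Lipschitz continuity for a CG method with a redesigned coefficient. If a safeguard keeps the angle between $d_k$ and $-g_k$ away from $\pi/2$, no growth condition is needed, as the proof of Lemma 3 shows.

Our interest is in formulas that leave the linear CG iteration intact. Call a formula *consistent* if

$$\beta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}\quad\text{whenever}\quad g_k^Tg_{k-1}=g_k^Td_{k-1}=0\ \text{ and }\ g_{k-1}^Td_{k-1}=-\|g_{k-1}\|^2.\tag{8}$$

With exact line searches, a consistent formula reproduces linear CG on every strictly convex quadratic. The formulas in Table 1, their nonnegative parts, the formulas of [9, 10], DHS, (6) and (7) are all consistent. We know of no earlier result that identifies the admissible growth of curvature at infinity for any of them.

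Let $f$ be bounded below, and let $L(r)$ be a Lipschitz constant of $g$ within distance $r$ of $x_0$. We prove two results for (7).

- The conclusion $\liminf\|g_k\|=0$ holds if $\int^\infty(rL(r))^{-1/2}dr=\infty$. For constant $L$, which is the setting of [11], it improves to $\liminf(1+\|x_k\|)^{1/3}\|g_k\|=0$ (Theorem 5). For $n\ge3$, no consistent formula admits a weaker condition on $L$ or a larger exponent (Theorem 11).
- If $f$ is definable in an o-minimal structure, then $\int^\infty(rL(r))^{-1/3}dr=\infty$ suffices (Theorem 7). This covers quartic polynomials (Corollary 8). For $n\ge3$ and $\delta<1/2$, the resulting growth exponent $2$ cannot be increased (Theorem 12).

Section 2 gives the algorithm and its descent properties. Section 3 proves convergence, Section 4 contains the counterexamples, and Section 5 concludes.

## 2. Algorithm and Descent Property

The convergence theorems apply to every coefficient in the range

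$$0\le\beta_k\le\min\{\beta_k^{New},\beta_k^{DY}\}.\tag{9}$$

This range contains (7), DHS, and IR1 restarted whenever $g_k^Tg_{k-1}<0$.

### 2.1 Algorithm

1. Choose $0<\delta<\sigma<1$, $\mu>1$ and $x_0\in\mathbf R^n$. Put $d_0=-g_0$ and $k=0$.
2. Stop if $g_k=0$.
3. Find $\alpha_k>0$ satisfying (3) and (4), and put $x_{k+1}=x_k+\alpha_kd_k$.
4. Increase $k$ by one. If $g_k\ne0$, take $\beta_k=\beta_k^C$, or any other value satisfying (9), and form $d_k$ by (2).
5. Return to Step 2.

If $f$ is bounded below, a Wolfe step exists along every descent direction [17, Lemma 3.1]. We consider only infinite runs, so $g_k\neq0$ for all $k$. Define

$$a_k=-g_k^Td_k,\qquad l_k=g_k^Td_{k-1},\qquad c=\frac{\mu-1}{\mu+1},\qquad q=\frac1{2-\sigma}\in\left(\tfrac12,1\right).$$

Lemmas 1–3 assume only (2)–(4) and $0\le\beta_k\le\beta_k^{New}$, so they also apply to the uncapped method.

**Lemma 1.** *For all $k$, $a_k\ge c\|g_k\|^2$ and $d_k^Ty_k\ge(1-\sigma)a_k>0$.*

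**Proof.** The second inequality follows from the first and (4). The first holds for $k=0$. Assume it for $k-1$. By (2),

$$a_k=\|g_k\|^2-\beta_kl_k,\qquad d_{k-1}^Ty_{k-1}=a_{k-1}+l_k>0.\tag{10}$$

If $l_k\le0$, then $a_k\ge\|g_k\|^2$. If $l_k>0$, the denominator in (6) exceeds $(\mu+1)l_k$. Then $\beta_kl_k\le2\|g_k\|^2/(\mu+1)$, and $a_k\ge c\|g_k\|^2$. ∎

We can now define

$$z_k=\frac{\|d_k\|}{a_k},\qquad \xi_k=\frac{\beta_ka_{k-1}}{a_k}\ge0.$$

The recursion in the next lemma is that of Dai and Yuan [5]. Part (ii) plays the role of Property (∗) of [7].

**Lemma 2.** *We have $z_0=1/\|g_0\|$ and*

$$z_k^2\le\xi_k^2z_{k-1}^2+\|g_k\|^{-2}\qquad(k\ge1).\tag{11}$$

*Moreover:*

(i) *$\xi_k\le1$ if and only if $\beta_k\le\beta_k^{DY}$;*

(ii) *$\xi_k\le q$ if $\theta_k\le\pi/3$.*

**Proof.** Squaring $d_k+g_k=\beta_kd_{k-1}$ and dividing by $a_k^2$ gives

$$z_k^2=\xi_k^2z_{k-1}^2+\frac1{\|g_k\|^2}-\left(\frac1{\|g_k\|}-\frac{\|g_k\|}{a_k}\right)^2,$$

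which proves (11). By (10), $\xi_k\le1$ is equivalent to $\beta_k(a_{k-1}+l_k)\le\|g_k\|^2$. This is (i).

If $\theta_k\le\pi/3$, then (6) gives $2\beta_k(a_{k-1}+l_k)\le\|g_k\|^2$. By (10) and (4),

$$a_k\ge\beta_k(2a_{k-1}+l_k)\ge(2-\sigma)\beta_ka_{k-1}.$$

This is (ii). ∎

## 3. Global Convergence

The following assumption is in force throughout this section.

**Assumption (3.1):** The function $f$ is continuously differentiable and is bounded below on $\Omega=\{x:f(x)\le f(x_0)\}$.

Let $B_r$ be the closed ball of radius $r$ about $x_0$. The symbol $L$ always denotes a nondecreasing function from $[0,\infty)$ to $(0,\infty)$. Put

$$\Lambda_k=\sum_{j<k}\|s_j\|,$$

so that $x_0,\dots,x_k\in\Omega\cap B_{\Lambda_k}$. Zoutendijk's condition [18] requires a global Lipschitz constant, and we use the following lemma in its place.

**Lemma 3.** *Let $Z:[0,\infty)\to(0,\infty)$ be nondecreasing with $\int_0^\infty dr/Z(r)=\infty$. Then no infinite run satisfies $z_k\le Z(\Lambda_k)$ for all $k$.*

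**Proof.** For such a run, (3) gives

$$f_k-f_{k+1}\ge\delta\alpha_ka_k=\delta\frac{\|s_k\|}{z_k}\ge\delta\int_{\Lambda_k}^{\Lambda_{k+1}}\frac{dr}{Z(r)}.$$

Since $f$ is bounded below, $\Lambda_k$ has a finite limit. Hence $z_k$ is bounded and $x_k$ converges. Continuity of $g$ gives $y_k\to0$. But Lemma 1 gives $1-\sigma\le z_k\|y_k\|$ for every $k$, a contradiction. ∎

**Lemma 4.** *Consider a run of Algorithm 2.1. Let $U,K\ge0$ be nondecreasing functions. Suppose that $\|g_k\|^{-2}\le U(\Lambda_k)$ for all $k$, and that*

$$\|g_k\|^{-2}\le K(\Lambda_k)\|s_{k-1}\|\quad\text{whenever }\theta_k>\pi/3.$$

*Then, for all $k$,*

$$z_k^2\le\frac{U(\Lambda_k)}{1-q^2}+\Lambda_kK(\Lambda_k).\tag{12}$$

**Proof.** The case $k=0$ is immediate. Assume (12) for $k-1$. By monotonicity,

$$z_{k-1}^2\le\frac{U(\Lambda_k)}{1-q^2}+\Lambda_{k-1}K(\Lambda_k).$$

If $\theta_k\le\pi/3$, Lemma 2(ii) gives $z_k^2\le q^2z_{k-1}^2+U(\Lambda_k)$. Otherwise Lemma 2(i) gives $z_k^2\le z_{k-1}^2+K(\Lambda_k)(\Lambda_k-\Lambda_{k-1})$. In both cases (12) follows. ∎

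**Theorem 5.** *Let Assumption (3.1) hold, and let $\{x_k\}$ be an infinite run of Algorithm 2.1.*

(a) *Suppose that $g$ is $L(r)$-Lipschitz on $\Omega\cap B_r$ for every $r$. If $b\ge0$ and*

$$\int_1^\infty\frac{dr}{\sqrt{r^{1+3b}L(r)}}=\infty,\tag{13}$$

*then*

$$\liminf_{k\to\infty}\,(1+\|x_k\|)^b\|g_k\|=0.\tag{14}$$

(b) *Suppose that $f$ is twice continuously differentiable and*

$$\|\nabla^2f(x)\|\le L(\|x-x_0\|)\,(1+\|g(x)\|)^3\qquad(x\in\mathbf R^n).$$

*If (13) holds with $b=0$, then $\liminf\|g_k\|=0$.*

**Proof.** Let $m_k=\min\{\|g_{k-1}\|,\|g_k\|\}$. If $\theta_k>\pi/3$, then

$$\|y_{k-1}\|^2\ge\|g_k\|^2+\|g_{k-1}\|^2-\|g_k\|\|g_{k-1}\|\ge m_k^2.\tag{15}$$

(a) If (14) fails, there is $\epsilon>0$ with $\|g_j\|\ge\epsilon(1+\|x_j-x_0\|)^{-b}$ for all $j$. Thus $m_k\ge\epsilon(1+\Lambda_k)^{-b}$. When $\theta_k>\pi/3$, (15) gives

$$\|g_k\|^{-2}\le m_k^{-3}\|y_{k-1}\|\le\epsilon^{-3}(1+\Lambda_k)^{3b}L(\Lambda_k)\|s_{k-1}\|.$$

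Apply Lemma 4 with $U(r)=\epsilon^{-2}(1+r)^{2b}$ and $K(r)=\epsilon^{-3}(1+r)^{3b}L(r)$. It yields $z_k^2\le C(1+\Lambda_k)^{1+3b}L(\Lambda_k)$ for a constant $C$. By (13), this contradicts Lemma 3.

(b) Suppose that $\|g_j\|\ge\epsilon>0$ for all $j$, and let $\theta_k>\pi/3$. Traverse the segment $[x_{k-1},x_k]\subset B_{\Lambda_k}$, starting from an endpoint where $\|g\|=m_k$. By (15), there is a first point at which $g$ is at distance $m_k$ from its starting value. Up to that point $\|g\|\le2m_k$. Therefore

$$m_k\le L(\Lambda_k)(1+2m_k)^3\|s_{k-1}\|\le(2+1/\epsilon)^3L(\Lambda_k)\,m_k^3\|s_{k-1}\|.$$

Lemma 4 applies with $U=\epsilon^{-2}$ and $K=(2+1/\epsilon)^3L$, and Lemma 3 again gives a contradiction. ∎

Under the hypotheses of [11], $L$ is constant and $b=1/3$ is admissible. With $b=0$ one may take $L(r)=C(1+r)\log^2(2+r)$, which covers every function that is bounded below and has a Lipschitz Hessian. Part (b) contains the condition $\|\nabla^2f\|\le L_0+L_1\|g\|$ of [13].

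Quartic objectives have $L(r)$ of order $r^2$, for which (13) fails. To treat them we use the fact that their gradients cannot keep rotating along a straight line.

**Assumption (3.2):** There is an integer $N\ge1$ such that, for all $x,w,e\in\mathbf R^n$, the function $t\mapsto e^Tg(x+tw)$ changes sign at most $N$ times on $\mathbf R$.

A polynomial of degree $D\ge2$ satisfies this with $N=D-1$. The assumption also holds for every $C^1$ function definable in an o-minimal structure, such as a semialgebraic or globally subanalytic function. Indeed, the sets $\{t:e^Tg(x+tw)>0\}$ then form a definable family, and the members of a definable family have a uniformly bounded number of connected components [19].

**Lemma 6.** *Let Assumption (3.2) hold, let $g$ be $L(r)$-Lipschitz on $B_r$ for every $r$, and put $M=6N$. Suppose that $\|g_j\|\ge\epsilon>0$ for $k\le j\le k+M$. Suppose also that $\theta_j>\pi/3$ and $z_j\ge\bar z>0$ for $k<j\le k+M$. Then*

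$$L(\Lambda_{k+M})\,(\Lambda_{k+M}-\Lambda_k)>\frac{c\epsilon^2}{8M}\,\bar z.\tag{16}$$

**Proof.** Let $w_j=d_j/\|d_j\|$ and $S=\Lambda_{k+M}-\Lambda_k$. We first bound the change of direction as in [7]. Write $w_j=-g_j/\|d_j\|+\lambda w_{j-1}$ with $\lambda\ge0$. Since $w_j$ and $w_{j-1}$ are unit vectors, $|1-\lambda|\le\|g_j\|/\|d_j\|$. By Lemma 1,

$$\|w_j-w_{j-1}\|\le\frac{2\|g_j\|}{a_jz_j}\le\frac2{c\epsilon\bar z}\qquad(k<j\le k+M).$$

The points $\tilde x_j=x_k+(\Lambda_j-\Lambda_k)w_k$, for $k\le j\le k+M$, lie in order on a line. They belong to $B_{\Lambda_{k+M}}$, and

$$\|x_j-\tilde x_j\|\le\sum_{i=k}^{j-1}\|s_i\|\,\|w_i-w_k\|\le\frac{2MS}{c\epsilon\bar z}.$$

Suppose that (16) fails. Then $\|g(\tilde x_j)-g_j\|\le\epsilon/4$. Hence $g(\tilde x_j)\ne0$, and its angle with $g_j$ is at most $\arcsin(1/4)<\pi/12$. Consecutive vectors $g(\tilde x_{j-1})$ and $g(\tilde x_j)$ therefore make angles $\tilde\theta_j>\pi/6$.

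Choose $e$ uniformly on the unit sphere. The probability that $e^Tg(\tilde x_{j-1})$ and $e^Tg(\tilde x_j)$ have opposite signs is $\tilde\theta_j/\pi$. This is the standard random hyperplane identity; see, for example, [20]. The expected number of sign changes along the line is thus greater than $M/6=N$, contrary to Assumption (3.2). ∎

**Theorem 7.** *Let Assumptions (3.1) and (3.2) hold, and let $g$ be $L(r)$-Lipschitz on $B_r$ for every $r$. If*

$$\int_1^\infty\frac{dr}{(rL(r))^{1/3}}=\infty,\tag{17}$$

*then every infinite run of Algorithm 2.1 satisfies $\liminf\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. Put

$$M=6N,\qquad E=\frac M{\epsilon^2},\qquad A=\sqrt{\frac E{1-q^2}},\qquad Z(r)=\left(A^3+\frac{24E^2}{c}\,rL(r)\right)^{1/3}.$$

By Lemma 3 and (17), it suffices to prove $z_k\le Z(\Lambda_k)$ for all $k$.

For $k<M$, Lemma 2 gives $z_k^2\le E\le A^2$. Assume the bound at index $k$, and suppose that $z:=z_{k+M}>Z(\Lambda_{k+M})$. Then $z>z_k$ and $E<(1-q^2)z^2$.

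If $\theta_j\le\pi/3$ for some $k<j\le k+M$, iterating (11) gives $z^2\le q^2z_k^2+E<z^2$, which is impossible. So all these angles exceed $\pi/3$.

Iterating (11) also gives $z^2\le z_j^2+E$ for $k\le j\le k+M$. Hence $z_j\ge qz\ge z/2$ for these $j$. Lemma 6 with $\bar z=z/2$ yields

$$z<\frac{16E}{c}\,L(\Lambda_{k+M})(\Lambda_{k+M}-\Lambda_k).$$

By convexity of $u\mapsto u^{3/2}$,

$$z^3-z_k^3\le\tfrac32z(z^2-z_k^2)\le\tfrac32Ez\le\frac{24E^2}c\,L(\Lambda_{k+M})(\Lambda_{k+M}-\Lambda_k).$$

Add $z_k^3\le Z(\Lambda_k)^3$ and use the monotonicity of $L$. The result is $z\le Z(\Lambda_{k+M})$, a contradiction. The bound therefore passes from $k$ to $k+M$, which completes the induction. ∎

**Corollary 8.** *If $f$ is a polynomial of degree at most four and is bounded below, then every infinite run of Algorithm 2.1 satisfies $\liminf\|g_k\|=0$.*

**Proof.** Apply Theorem 7 with $N=3$ and $L(r)=C(1+r)^2$. ∎

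The corollary covers $f(U,V)=\|\mathcal A(UV^T)-Y\|^2$ for every linear map $\mathcal A$, every rank and every starting point. No regularization or balancing of the factors is required.

In the plane, the switch in (6) makes both the cap and the growth condition unnecessary when $\mu<2$.

**Proposition 9.** *Let $n=2$ and $1<\mu<2$, and let Assumption (3.1) hold. Every infinite run of (2) with strong Wolfe steps and $0\le\beta_k\le\beta_k^{IR1}$ satisfies $\liminf\|g_k\|=0$.*

**Proof.** Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. By (5), the unit vectors along $g_{k-1}$ and $g_k$ have components of size at most $1/(\epsilon z_{k-1})$ in the direction of $d_{k-1}$. In the plane, this forces $\theta_k$ to be near $0$ or $\pi$ when $z_{k-1}$ is large.

So there is $z_*$ such that $z_{k-1}\ge z_*$ implies $\theta_k\le\pi/3$ or $1-\cos\theta_k\ge\mu$. In either case $\xi_k\le q$. For every $k$, Lemma 1 and (6) give $\xi_k\le\bar\xi:=2/(c(1-\sigma))$. Hence

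$$z_k^2\le\max\{q^2z_{k-1}^2,\ \bar\xi^2z_*^2\}+\epsilon^{-2}.$$

Thus $z_k$ is bounded, contrary to Lemma 3. ∎

## 4. Counterexamples and Sharpness Results

In place of numerical experiments, we give exact examples that mark the limits of Section 3. They are built in $\mathbf R^3$ and extend to $n>3$ by adding variables on which $f$ does not depend. As in [6, 8, 21], we prescribe a run first and then fit a function to it. Let $\chi$ be a smooth function supported in the open unit ball and equal to $1$ near the origin.

The first example shows that Theorem 4 of [11] fails without the cap.

**Proposition 10.** *For all $\mu>1$ and $0<\delta<\sigma<1$, there is a bounded $f\in C^\infty(\mathbf R^3)$, with bounded and Lipschitz gradient, on which the uncapped IR1 method has a strong Wolfe run with $\|g_k\|=1$ for all $k$.*

**Proof.** Fix $1<\tau<\min\{\mu,3/2\}$. Take orthonormal $g_0,g_1$, and put $d_0=-g_0$ and $d_1=-g_1+d_0$. For $k\ge2$, choose a unit vector $g_k\perp d_{k-1}$ with $g_k^Tg_{k-1}=1-\tau$, and put $d_k=-g_k+\tau d_{k-1}$. Then

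$$g_k^Td_k=-1,\qquad\|d_k\|^2=1+\tau^2\|d_{k-1}\|^2.$$

The choice of $g_k$ is possible because the projection of $g_{k-1}$ on the plane $d_{k-1}^\perp$ has length $(1-\|d_{k-1}\|^{-2})^{1/2}\ge2^{-1/2}>\tau-1$. For these data, (6) gives $\beta_1^{IR1}=1$ and $\beta_k^{IR1}=\tau$ for $k\ge2$, as required.

Start at $x_0=0$. Choose $\|s_k\|\in(0,2k+3]$ so that $x_{k+1}$ is at distance at least $1$ from $x_0,\dots,x_k$. Such a length exists, since each earlier point excludes an interval of length at most $2$. As $\|d_k\|$ grows geometrically, the steps $\alpha_k=\|s_k\|/\|d_k\|$ are summable. Put $f_k=\sum_{j\ge k}\alpha_j$ and

$$f(x)=\sum_k\chi\big(2(x-x_k)\big)\big(f_k+g_k^T(x-x_k)\big).$$

The supports are disjoint and locally finite, so $f$ and each of its derivatives are bounded. At $x_k$ the value is $f_k$ and the gradient is $g_k$. Finally, $f_{k+1}=f_k+\alpha_kg_k^Td_k$ and $g_{k+1}^Td_k=0$, which give (3) and (5). ∎

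The next theorem is the converse of Theorem 5(a). It applies to all consistent formulas at once.

**Theorem 11.** *Let $b\ge0$, and suppose that the integral in (13) is finite. Then there is a bounded $f\in C^\infty(\mathbf R^3)$ with $\|\nabla^2f(x)\|\le L(\|x\|)$ and the following property. For every consistent formula and all $0<\delta<\sigma<1$, there is a strong Wolfe run from $x_0=0$ with*

$$\inf_k\,(1+\|x_k\|)^b\|g_k\|>0.$$

*Each step of this run ends at a strict local minimizer along its search line.*

**Proof.** The integral is always finite for $b=1$, and an example for $b=1$ serves for every larger $b$. So assume $b\le1$. Multiplying $f$ by a positive constant preserves the Wolfe conditions and the relations in (8). It is therefore enough to assume $L\ge1$ and to obtain $\|\nabla^2f(x)\|\le CL(\|x\|)$.

*Step 1: the scales.* Define

$$T_0=0,\qquad G_k=(1+T_k)^{-b},\qquad \rho_k=\frac{G_k}{L(T_k/2)},\qquad T_{k+1}=T_k+\rho_k.$$

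The numbers $\rho_k\le1$ are nonincreasing, and $G_{k-1}/2\le G_k\le G_{k-1}$. Also $T_k\to\infty$, because a bound on $T_k$ would bound $\rho_k$ away from zero.

*Step 2: the directions.* Fix a unit vector $e$, and put $u_0=v_0=e$. For $k\ge1$, choose a unit vector $u_k$ orthogonal to $v_{k-1}$ and $u_{k-1}$, with its sign chosen so that $e^Tu_k\ge0$. Put $v_k=v_{k-1}+u_k/G_k$. For all $k\ge0$ define

$$g_k=-G_ku_k,\qquad d_k=G_k^2v_k.$$

Then $g_k^Tg_{k-1}=g_k^Td_{k-1}=0$, $g_k^Td_k=-G_k^2$, and $d_k=-g_k+(G_k/G_{k-1})^2d_{k-1}$. Every consistent formula produces these directions. Moreover,

$$z_k^2=\|v_k\|^2=\sum_{j\le k}G_j^{-2}.$$

We claim that the nondecreasing sequence $h_k=e^Tv_k$ satisfies

$$h_k\ge z_k/7.\tag{18}$$

For $k=0,1$ this follows from $h_0=h_1=1$ and $z_1\le\sqrt5$. Let $k\ge2$. If $h_{k-2}\ge z_{k-2}/\sqrt2$, then $z_k^2\le21z_{k-2}^2$ gives $h_k\ge z_k/\sqrt{42}$.

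Otherwise, expand $e$ in the orthonormal basis $v_{k-2}/z_{k-2},\,u_{k-1},\,u_k$. This gives $(e^Tu_{k-1})^2+(e^Tu_k)^2>1/2$, and so

$$h_k-h_{k-2}\ge\frac1{\sqrt2\,G_{k-1}},\qquad z_k-z_{k-2}\le\frac3{G_{k-1}}.$$

Since $3/7<1/\sqrt2$, (18) follows by induction.

*Step 3: the iterates.* Put $\gamma_k=\rho_k/h_k$ and $x_{k+1}=x_k+\gamma_kv_k$. Then $e^Tx_k=T_k$ and $g_k^Ts_k=-\gamma_k$. In particular, $(1+\|x_k\|)^b\|g_k\|\ge1$.

We have $G_j^{-2}=\rho_j(1+T_j)^{3b}L(T_j/2)$, and $T_j\ge t-1$ for $t\in[T_j,T_{j+1}]$. Hence, for $r\in[T_k,T_{k+1}]$ with $r\ge4$,

$$z_k^2\ge\int_{r/2}^rt^{3b}L\big((t-1)/2\big)\,dt\ge(r/2)^{1+3b}L(r/8).$$

By (18), $\gamma_k\le7\rho_k/z_k$. The finiteness of the integral in (13) now gives $\sum\gamma_k<\infty$. Put $f_k=\sum_{j\ge k}\gamma_j$.

*Step 4: the function.* Let $H:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and equal to $1$ near $1$. Put $F(t)=f_0$ for $t\le0$, and $F(t)=f_k-\gamma_kH((t-T_k)/\rho_k)$ on $[T_k,T_{k+1}]$. Define

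$$f(x)=F(e^Tx)+\sum_k\chi\!\left(\frac{2(x-x_k)}{\rho_k}\right)\left(g_k^T(x-x_k)+\frac{G_k}{\rho_k}\|x-x_k\|^2\right).$$

Projection on $e$ shows that the supports are disjoint and locally finite. Thus $f$ is smooth and bounded. It has value $f_k$, gradient $g_k$ and a positive definite Hessian at $x_k$. Since $f_{k+1}=f_k+g_k^Ts_k$ and $g_{k+1}^Td_k=0$, every step satisfies (3) and (5) and ends at a strict local minimizer along its line.

The $k$th summand has Hessian norm at most $CG_k/\rho_k=CL(T_k/2)$, and $\|x\|\ge T_k/2$ on its support. On $[T_k,T_{k+1}]$, the bound $z_k\ge1/G_k$ gives

$$|F''|\le C\gamma_k/\rho_k^2\le7CG_k/\rho_k=7CL(T_k/2).$$

These two estimates give the required Hessian bound. ∎

The last example shows that the quadratic growth allowed by Theorem 7 cannot be replaced by a higher power.

**Theorem 12.** *Let $\varrho>2$, $\mu>1$, $0<\delta<1/2$ and $\delta<\sigma<1$. There is a bounded, globally subanalytic $f\in C^2(\mathbf R^3)$ with $\|\nabla^2f(x)\|\le C(1+\|x\|)^\varrho$, on which the method with $\beta_k=\beta_k^C$ has a strong Wolfe run with $\|g_k\|\to1$.*

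**Proof.** Identify $\mathbf R^3$ with $\mathbf R\times\mathbf C$. Choose a rational $\nu\in(1,3/2)$ with $\nu/(3/2-\nu)\le\varrho$. Choose a root of unity $\zeta=\cos\omega+i\sin\omega$, of order $m$, with $1<1-\cos\omega<\min\{\mu,2\}$.

In this proof, $O(1/k)$ stands for a power series in $1/k$ without constant term that converges for large $k$. Such expressions are therefore also defined for large real $k$.

*Step 1: the tail of the run.* For large $k$ put

$$X(k)=\frac{k^{3/2-\nu}}{3/2-\nu},\qquad R(k)=\frac{k^{-\nu}}{|1-\zeta|^2},\qquad x_k=\big(X(k),R(k)\zeta^k\big).$$

Let $v_k=k^\nu(x_{k+1}-x_k)$ and $p_k=v_k-v_{k-1}$. The binomial series and the identity $(\zeta-1)(1-\bar\zeta)=-|1-\zeta|^2$ give

$$v_k=\left(k^{1/2}\big(1+O(1/k)\big),\ \frac{\zeta-1}{|1-\zeta|^2}\,\zeta^k\big(1+O(1/k)\big)\right),$$

$$p_k=\left(\tfrac12k^{-1/2}\big(1+O(1/k)\big),\ -\zeta^k\big(1+O(1/k)\big)\right).$$

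Since $\operatorname{Re}(1-\zeta)=\frac12|1-\zeta|^2$, both $\lambda_k:=p_k^Tv_k$ and $\|p_k\|^2$ equal $1+O(1/k)$. Define $g_k=-p_k/\lambda_k$. Then

$$g_k=\big(P(k),Q(k)\zeta^k\big),\qquad P(k)=-\tfrac12k^{-1/2}\big(1+O(1/k)\big),\qquad Q(k)=1+O(1/k).$$

It follows that $\|g_k\|\to1$, $\cos\theta_k\to\cos\omega$, and

$$g_k^Tv_k=-1,\qquad g_k^Tv_{k-1}=\frac{\|p_k\|^2}{\lambda_k}-1=O(1/k).\tag{19}$$

Suppose that $d_{k-1}$ is a positive multiple of $v_{k-1}$. By (19), the step to $x_k$ satisfies (5) for large $k$. The ratio $\beta_k^{New}/\beta_k^{DY}$ does not depend on the multiple and tends to $1-\cos\omega>1$. Also $1-\cos\theta_k<\mu$ for large $k$. Hence $\beta_k^C=\beta_k^{DY}$ for large $k$, and

$$d_k=-g_k+\frac{\|g_k\|^2}{1+g_k^Tv_{k-1}}\,v_{k-1}=\frac{p_k+v_{k-1}}{\lambda_k}=\frac{v_k}{\lambda_k}.$$

So $d_k$ is again a positive multiple of $v_k$.

*Step 2: the function.* Let $W:\mathbf C\to\mathbf C$ be a compactly supported semialgebraic $C^2$ function that equals $(u^m-1)/m$ near the unit circle. Then $W(\zeta^k)=0$, and its differential at $\zeta^k$ is multiplication by $\bar\zeta^k$. Define $\Phi$ by $\Phi(\infty)=0$ and

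$$\Phi'(\kappa)=P(\kappa)X'(\kappa)+R'(\kappa)\operatorname{Re}Q(\kappa)=-\tfrac12\kappa^{-\nu}\big(1+O(1/\kappa)\big).\tag{20}$$

Since $\nu>1$, termwise integration shows that $\Phi$ is $\kappa^{1-\nu}$ times a convergent power series in $1/\kappa$. For large $t$ and all $\eta\in\mathbf C$, put

$$f(t,\eta)=\Phi(\kappa)+R(\kappa)\operatorname{Re}\Big[\overline{Q(\kappa)}\,W\big(\eta/R(\kappa)\big)\Big],\qquad\kappa=X^{-1}(t).$$

At $x_k$, the value is $\Phi(k)$ and the $\eta$-gradient is $Q(k)\zeta^k$. The $t$-derivative there is $(\Phi'-R'\operatorname{Re}Q)/X'=P(k)$. Hence $\nabla f(x_k)=g_k$. By (19) and (20),

$$\frac{f(x_k)-f(x_{k+1})}{-g_k^Ts_k}=k^\nu\big(\Phi(k)-\Phi(k+1)\big)\to\tfrac12>\delta,$$

so (3) holds for large $k$.

The function is bounded. It is globally subanalytic, because it is built from semialgebraic functions and convergent power series in $1/\kappa$. Its second $\eta$-derivatives are bounded by $C/R(\kappa)\le C't^{\nu/(3/2-\nu)}$. Furthermore,

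$$\partial_t=\frac{\kappa\,\partial_\kappa}{(3/2-\nu)\,t},$$

and $\kappa\partial_\kappa$ does not increase the order of any term, since $W$ has compact support. The other second derivatives are therefore bounded. This proves the Hessian estimate for large $t$.

*Step 3: the first step.* Fix an integer $J$ so large that Steps 1 and 2 are valid for $k\ge J$ and for $t\ge X(J)-2>0$. Extend $f$ to $\mathbf R^3$ by multiplying it by a semialgebraic $C^2$ function of $t$ that is $0$ for $t\le X(J)-2$ and $1$ for $t\ge X(J)-1$.

Put $v'=v_J+g_J/\|g_J\|^2$ and $g'=-v'/\|v'\|^2$. Then $g_J^Tv'=0$, and $v'$ has positive first coordinate when $J$ is large. Choose $\gamma'>0$ so that $x'=x_J-\gamma'v'$ has first coordinate below $-1$. Add to $f$ a semialgebraic $C^2$ function supported in the unit ball about $x'$, with value $\Phi(J)+\gamma'$ and gradient $g'$ at $x'$. These changes preserve boundedness, subanalyticity and the Hessian estimate.

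Start the method at $x'$. The steepest descent step to $x_J$ satisfies (3) and (5). By consistency, the next direction is

$$-g_J+\|g_J\|^2v'=\|g_J\|^2v_J.$$

By Step 1, the run continues through $x_{J+1},x_{J+2},\dots$, and its gradient norms tend to $1$. ∎

## 5. Conclusion

The convergence theorem of [11] fails for the published IR1 formula in dimension three and higher. Once the coefficient is capped at the Dai–Yuan value, the theorem holds with a stronger conclusion, and its Lipschitz hypothesis can be relaxed.

For functions that are bounded below, $\int^\infty(rL(r))^{-1/2}dr=\infty$ guarantees $\liminf\|g_k\|=0$ under Wolfe steps. For $n\ge3$, no consistent formula can do with a weaker condition on $L$. For definable functions the admissible growth rises from linear to quadratic, which includes all quartic polynomials that are bounded below. The exponent $2$ is optimal for the capped method when $n\ge3$ and $\delta<1/2$.

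Our conclusions concern a subsequence of the gradients, and we do not claim that the iterates converge. We leave open whether Corollary 8 extends to polynomials of higher degree, and whether the cube in Theorem 5(b) is optimal.
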